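# Generic Identification and Optimal Estimation of a Low-Rank Imaging Effect from a Fixed Number of Instruments under Low-Rank Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hippocampal atrophy is associated with cognitive decline in Alzheimer's disease, but unmeasured pathology may drive both. Genetic variants are natural instruments, yet only a few dozen are available for an image with thousands of pixels. We study a linear genetic-imaging-clinical model with a $p\times q$ exposure. The causal coefficient has known rank $r$, and the covariance between the image and the outcome error has known rank $h$, where $r+h\le\min(p,q)$. We prove that, for every positive definite spatial covariance and almost every value of the coefficient matrices, $2rh+1$ valid instruments identify the whole causal coefficient. They may be hidden among any number of invalid instruments. The count does not depend on the image size and is sharp for separable covariances. Under Gaussian errors and genetic loadings, bounded spectra and two stability conditions, a two-step estimator attains the minimax rate with the same number of instruments and a sample size of order $p+q$. For large images of bounded aspect ratio, the stability conditions hold with high probability for every well-conditioned covariance once the confounding pattern is randomly perturbed. We do not claim that the estimator is computationally efficient.

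## 1 Introduction

The hippocampus is among the first brain structures damaged in Alzheimer's disease, and its shape predicts later cognitive decline. Whether local atrophy causes that decline is harder to establish. Amyloid and tau pathology affect both the hippocampus and cognition, and they are often unmeasured.

Yu, Wang, Kong and Zhu (2022) studied this pathway with the hippocampal surface as a matrix-valued exposure. They screened millions of genetic covariates and then estimated a low-rank coefficient matrix. Because of unmeasured confounding they interpreted it as a conditional association, and they suggested genetic instruments as a route to the causal effect.

The obstacle is the number of instruments. Their images have $100\times150$ pixels, and even a rank-one coefficient of that size has 249 free parameters. The association study they cite found 57 variants for the left hippocampus and 54 for the right, and some of these may affect cognition directly.

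Existing instrumental variable methods need at least as many instruments as the effect has parameters. Li et al. (2026) extend the model of Yu et al. to an endogenous functional exposure, building on Kang et al. (2016) and Guo et al. (2018). They identify $R$ basis coefficients from at least $R$ instruments. Pfister and Peters (2022) need as many instruments as a sparse effect has nonzero entries. Wang et al. (2026) treat the image as the response. A second group of methods learns the confounders from the exposures. These require a factor structure for the exposures (Miao et al., 2023; Tang et al., 2023) or confounders that dominate their spectrum (Ćevid et al., 2020). Such conditions restrict the spatial covariance of the image.

The aim of this paper is to show that the number of instruments need not grow with the image, whatever its covariance. Our main assumption is that the confounding pattern has low rank $h$, just as the effect has low rank $r$. We obtain three sets of results.

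1. For every positive definite covariance, $2rh+1$ valid instruments identify almost every effect, and $2rh$ do not suffice in general (Theorem 1). For $r=h=1$, three instruments replace 249.
2. In the same generic sense, lattice Matérn covariances on large enough grids need no instrument. Images with three or more modes need only one, for every covariance (Theorem 2).
3. In a Gaussian model with two stability conditions, $2rh+1$ valid instruments give the minimax rate, with constants free of $p$ and $q$ (Theorem 3). After a random perturbation of the confounding pattern, these conditions hold with high probability for every well-conditioned covariance on a large image of bounded aspect ratio (Theorem 4).

Our analysis is related to demixing, where identifiability is also studied through tangent spaces (Chandrasekaran et al., 2011). Guarantees for demixing low-rank matrices use random or incoherent mixing operators (McCoy and Tropp, 2014; Strohmer and Wei, 2019). Here the operator is an arbitrary covariance, and the key observation is that positive definiteness alone limits the ambiguity to $2rh$ dimensions.

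Several tools come from elsewhere. The tangent space method is Terracini's, and its use for uniqueness follows Chiantini and Ottaviani (2012). Counting generic measurements by dimension is standard in low-rank recovery (Eldar et al., 2012). The perturbation model follows smoothed analysis (Spielman and Teng, 2004; Bhaskara et al., 2014), and we analyze it with Carleman's regularized determinant (Simon, 2005).

Section 2 describes the problem, Section 3 the procedure and Section 4 its properties. Section 5 discusses limitations. The assumptions, lemmas and proofs are in Sections 6–8.

## 2 Problem description

Let $Z\in\mathbb R^{p\times q}$ be the image, $Y$ the outcome, and $X\in\mathbb R^m$ the candidate instruments. All variables are centered, other measured covariates have been regressed out, and $X$ has a nonsingular covariance matrix. We consider the structural equations

$$Y=\sum_{l=1}^mX_l\beta_l+\langle Z,B\rangle+\epsilon,\tag{1}$$

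$$Z=\sum_{l=1}^mX_lC_l+E.\tag{2}$$

The errors $(E,\epsilon)$ have finite variances and are independent of $X$. The matrix $B$ is the causal effect. Variant $l$ is a valid instrument if $\beta_l=0$. Define

$$\Sigma(H)=\mathbb E\{\langle E,H\rangle E\},\qquad G=\mathbb E(\epsilon E).$$

The operator $\Sigma$ is the spatial covariance and is assumed positive definite. The matrix $G$ is the confounding pattern. The model imposes

$$\operatorname{rank}(B)\le r,\qquad\operatorname{rank}(G)\le h,\qquad|\{l:\beta_l=0\}|\ge v.\tag{3}$$

Throughout, $r,h\ge1$ and $v$ are known and $r+h\le\min(p,q)$. It is not known which instruments are valid.

**Example 1 (an unmeasured image).** Let $U$ be an unmeasured $p\times q$ pathology map with separable covariance $H\mapsto\Omega_1H\Omega_2$. Suppose $E=U+E_0$ and $\epsilon=\langle U,\Lambda\rangle+\epsilon_0$, with $U,E_0,\epsilon_0$ uncorrelated. Then $G=\Omega_1\Lambda\Omega_2$, which has low rank whenever $\Lambda$ does. The covariance of $E_0$ is unrestricted.

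**Example 2 (unmeasured scalars).** Suppose $E=\sum_jU_j\Lambda_j+E_0$ and $\epsilon=\sum_j\gamma_jU_j+\epsilon_0$, where all terms are uncorrelated and the $U_j$ have unit variance. Then $G=\sum_j\gamma_j\Lambda_j$. It has low rank if there are few confounders and their loadings have low rank, as Kong et al. (2020) assume for measured covariates.

## 3 Methodology

### 3.1 Basic set-up

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For factors $B_1\in\mathbb R^{p\times r}$ and $B_2\in\mathbb R^{q\times r}$, let

$$T(B_1,B_2)=\{B_1N_2^T+N_1B_2^T:N_1\in\mathbb R^{p\times r},\ N_2\in\mathbb R^{q\times r}\}.$$

If $B=B_1B_2^T$ has rank $r$, this is the tangent space $T_B$ of the rank-$r$ matrices at $B$. It has dimension $r(p+q-r)$, and its elements have rank at most $2r$. We define $T_G$ for $G=G_1G_2^T$ in the same way. "Almost every $(B,G)$" refers to Lebesgue measure on the factors $(B_1,B_2,G_1,G_2)$.

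The law of $(X,Z,Y)$ determines $C_l$, $\Sigma$ and

$$\Gamma_l=\beta_l+\langle C_l,B\rangle,\qquad W=\mathbb E(YE)=\Sigma(B)+G.$$

Define

$$\mathcal B=\{B':\operatorname{rank}(B')\le r,\ \operatorname{rank}\{W-\Sigma(B')\}\le h\}.$$

Call $B'$ *compatible* if it lies in $\mathcal B$ and satisfies at least $v$ of the equations $\langle C_l,B'\rangle=\Gamma_l$. Any effect that can generate the observed law is compatible. Conversely, a compatible $B'$ generates that law with $\beta_l'=\Gamma_l-\langle C_l,B'\rangle$ and $\epsilon'=\epsilon-\langle E,B'-B\rangle$. Hence $B$ is identified exactly when it is the only compatible matrix.

### 3.2 Naive methods

Regression of $Y$ on $(X,Z)$ targets $B+\Sigma^{-1}(G)$ and is biased. Instrumental variable regression uses only the equations $\langle C_l,B\rangle=\Gamma_l$, so it needs at least $r(p+q-r)$ valid instruments. We combine the two sources of information. The confounded association $W$ reduces the candidates to a low-dimensional set, and the instruments choose among them.

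### 3.3 First-step screening of candidate effects

Given $n$ observations, regress $Z$ and $Y$ on $X$ by least squares. Denote the coefficients by $\widehat C_l$ and $\widehat\Gamma_l$, and the residuals by $\widehat E_i$ and $\widehat R_i$. Put

$$\widehat\Sigma(H)=\frac1{n-m}\sum_{i=1}^n\langle\widehat E_i,H\rangle\widehat E_i,\qquad\widehat W=\frac1{n-m}\sum_{i=1}^n\widehat R_i\widehat E_i.$$

For an operator $S$, call $(S,B,G)$ *$M$-stable* if there is a linear map $\mathcal L:\mathbb R^{p\times q}\to\mathbb R^{2rh}$ of norm at most one such that

$$\|H\|_F\le M\{\|S(H)+\Delta\|_{op}+\|\mathcal L(H)\|_2\}\quad\text{for all }H\in T_B,\ \Delta\in T_G.\tag{4}$$

In words, a small change in the effect can be offset by a change in the confounding in at most $2rh$ directions.

The tuning parameters are $M\ge1$ and $\epsilon_0,\lambda,\delta>0$. Let $\widehat\Pi_1$ and $\widehat\Pi_2$ project onto the left and right singular vectors of $\widehat W$ whose singular values exceed $\tau=\epsilon_0/(2M)$. Let $\widehat{\mathcal S}$ consist of the pairs $(B',G')$ of ranks $r$ and $h$, with nonzero singular values in $[1/M,M]$, such that

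- (a) $\|\widehat W-\widehat\Sigma(B')-G'\|_{op}\le\lambda$;
- (b) $(\widehat\Sigma,B',G')$ is $2M$-stable;
- (c) $\|(I-\widehat\Pi_1)G'\|_F\le2\epsilon_0$ and $\|G'(I-\widehat\Pi_2)\|_F\le2\epsilon_0$.

Let $\mathcal N$ be a maximal $\delta$-separated set, in Frobenius norm, among the matrices $B'$ that occur in $\widehat{\mathcal S}$. It is chosen as a function of $(\widehat\Sigma,\widehat W)$ alone. The conditions are semialgebraic, so the choice can be made measurable.

### 3.4 Second-step estimation

Let $Q(B')$ be the $v$-th smallest of the $m$ numbers $|\widehat\Gamma_l-\langle\widehat C_l,B'\rangle|$. Our estimator is

$$\widehat B=\arg\min_{B'\in\mathcal N}Q(B'),$$

with $\widehat B=0$ if $\mathcal N$ is empty. We search a net because $\widehat{\mathcal S}$ has a small thickness in many directions, which could otherwise be used to overfit the few instrument equations.

## 4 Theoretical properties

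### 4.1 Identification

**Theorem 1.** *For every positive definite $\Sigma$ and almost every $(B,G)$, the following hold.*

*(i) The semialgebraic set $\mathcal B$ has dimension at most $2rh$.*

*(ii) Let $v\ge2rh+1$. For every $\beta$ with at least $v$ zero entries, $B$ is identified for almost every $(C_1,\dots,C_m)$. This also holds if the $C_l$ have a prescribed positive rank and "almost every" refers to their factors.*

*(iii) Suppose $\Sigma(H)=\Sigma_1H\Sigma_2$ is separable. Then $\dim\mathcal B=2rh$. If $v\le2rh$, then for every $\beta$ with at least $v$ zero entries, identification fails on a nonempty open set of $(C_1,\dots,C_m)$.*

The theorem places no bound on the number of invalid instruments. It also shows that separable covariances are a worst case. The next result gives two settings where fewer instruments suffice. The symbol $*$ denotes the entrywise product.

**Theorem 2.** *(i) Let $\Sigma(H)=O_1\{F*(O_1^THO_2)\}O_2^T$, where $O_1,O_2$ are orthogonal and $F$ has positive entries and no vanishing $2\times2$ minor. If $p\ge2(r+h)$ and $q\ge2(r+h)+2$, then $\mathcal B=\{B\}$ for almost every $(B,G)$. No instrument is needed.*

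*(ii) Let the exposure be a $p_1\times\dots\times p_K$ array with $K\ge3$ and $r+h\le\min_kp_k$, and let rank in (3) mean CP rank. For every positive definite $\Sigma$ and almost every $(B,G)$, the set $\mathcal B$ is finite. If $v\ge1$, then for every $\beta$ with at least $v$ zero entries, $B$ is identified for almost every $(C_1,\dots,C_m)$.*

Part (i) covers lattice Matérn fields with reflecting boundaries (Lindgren et al., 2011). There $F_{jk}\propto(a+\mu_j+\nu_k)^{-b}$ with $a,b>0$, where $\mu_j$ and $\nu_k$ are the distinct eigenvalues of the two path Laplacians. A minor vanishes only if $(\mu_j-\mu_{j'})(\nu_k-\nu_{k'})=0$, which does not occur.

These theorems fix the total covariance $\Sigma$ while $G$ varies, as in Example 1. In Example 2 we have $\Sigma=\Sigma_0+\sum_j\langle\Lambda_j,\cdot\rangle\Lambda_j$, and it is natural to fix the covariance $\Sigma_0$ of $E_0$ instead.

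The distinction matters. Take one confounder, $r=h=1$ and a separable $\Sigma_0$. Every $H=B_1y^T$ with $\langle\Lambda,H\rangle=\gamma$ gives $W-\Sigma(B+H)=-\Sigma_0(H)$, so $\mathcal B$ is large. These alternatives are degenerate in the following sense. Call $B'\in\mathcal B$ *nondegenerate* if $B'$ and $G'=W-\Sigma(B')$ have ranks $r$ and $h$ and $\dim\{\Sigma(T_{B'})\cap T_{G'}\}\le2rh$.

**Proposition 1.** *In Example 2, let the ranks of the $\Lambda_j$ sum to $h$ and let all $\gamma_j\ne0$. For every positive definite $\Sigma_0$ and almost every $B$ and $(\Lambda_j)$, the matrix $B$ is nondegenerate. If $v\ge2rh+1$, then for every $\beta$ with at least $v$ zero entries and almost every $(C_1,\dots,C_m)$, it is the only nondegenerate compatible matrix.*

### 4.2 Theory for the two-step estimator

The assumptions are stated in Section 6. Assumption (A0) specifies Gaussian errors and Gaussian loadings $C_l$ with standard deviation $\omega$ per pixel. Assumption (A1) bounds the spectra by a constant $M$. The two stability conditions are (A2), which is (4), and (A3), which says that the causal effect does not cancel the confounding pattern in $W$.

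**Theorem 3.** *(i) Suppose (A0)–(A3) hold and $v\ge2rh+1$. For every $\eta>0$ there are constants $c_0,c_1,L$, depending only on $(r,h,m,M,\eta)$, with the following property. Set $\lambda=c_1\{(p+q)/n\}^{1/2}$ and $\delta=2c_0\lambda+(\omega^2n)^{-1/2}$. If $n\ge L(p+q)$, then with probability at least $1-\eta$ over the errors and loadings,*

$$\|\widehat B-B\|_F\le L\left(\sqrt{\frac{p+q}n}+\frac1{\omega\sqrt n}\right).$$

*(ii) Suppose $M\ge r+h$, $\max(p,q)\ge2(r+h)$ and $\omega\le1$. There is $c>0$, depending only on $(r,h,m,M)$, such that every estimator has error at least*

$$c\min\left\{1,\ \sqrt{\frac{p+q}n}+\frac1{\omega\sqrt n}\right\}$$

*with probability at least $c$, for some parameter satisfying (A0)–(A3). This holds even if $\Sigma$ and the $C_l$ are known and all instruments are valid.*

When $\omega^2\ge1/(p+q)$, the rate is $\{(p+q)/n\}^{1/2}$. This is the rate of fixed-rank matrix regression without confounding. The sample size may be far smaller than the number of pixels.

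It remains to show that (A2) and (A3) can hold with constants free of the image size. The next theorem does so for an arbitrary well-conditioned covariance and effect, near an arbitrary confounding pattern $A_1A_2^T$.

**Theorem 4.** *Fix $r,h$, $M\ge1$, $\alpha\in(0,1]$ and $\eta>0$. There are $M'\ge M$ and $p_0$, depending only on these numbers, with the following property.*

*Let $p,q\ge p_0$ and $1/M\le p/q\le M$. Let the eigenvalues of $\Sigma_0$ and the nonzero singular values of the rank-$r$ matrix $B$ lie in $[1/M,M]$. Let $A_1\in\mathbb R^{p\times h}$ and $A_2\in\mathbb R^{q\times h}$ have operator norms at most $M$. Independently draw $t$ uniformly from $[\alpha,2\alpha]$ and, for $k=1,2$, a uniform orthonormal $h$-frame $P_k$ orthogonal to the columns of $A_k$. Put*

$$\Lambda=(A_1+tP_1)(A_2+tP_2)^T.$$

*With probability at least $1-\eta$, Assumptions (A1)–(A3) hold with constant $M'$ in both of the following cases:*

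*(i) $\Sigma=\Sigma_0$ and $G=\Lambda$;*

*(ii) $\Sigma=\Sigma_0+\langle\Lambda,\cdot\rangle\Lambda$ and $G=\gamma\Lambda$, for every $\gamma$ with $1/M\le|\gamma|\le M$ and $|\gamma+\langle\Lambda,B\rangle|\ge1/M$.*

Case (ii) is Example 2 with one confounder whose total effect on the outcome is bounded away from zero. The perturbation size $\alpha$ may be any fixed small number, so the confounding may be closely aligned with the effect.

## 5 Discussion

Under low-rank confounding, the number of instruments needed for an imaging exposure is governed by two ranks and not by the resolution. The confounded association generically determines the effect up to $2rh$ parameters, and the instruments only have to determine those.

The results have several limitations. First, low-rank confounding is a substantive assumption, and the theorems require the exact ranks. We have not assessed it on data. Second, identification holds for almost every parameter, and exceptional parameters exist. Third, the estimation theory assumes Gaussian errors, Gaussian loadings and a well-conditioned covariance. Its constants are not explicit and may be large. Finally, the first step is a nonconvex search that uses $M$ and $\omega$. A practical algorithm with data-driven tuning remains to be developed.

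---

# Supplementary Material

## 6 Assumptions for main theorems

The following assumptions are used only for Theorems 3 and 4. Here $M\ge1$.

**(A0)** The $n\times m$ design $\mathbf X$ is fixed, and the eigenvalues of $\mathbf X^T\mathbf X/n$ lie in $[1/M,M]$. The errors $(E_i,\epsilon_i)$ are i.i.d. centered Gaussian, with $\operatorname{var}(\epsilon_i\mid E_i)\le M$. The entries of $C_1,\dots,C_m$ are i.i.d. $N(0,\omega^2)$ and independent of the errors. The vector $\beta$ is fixed and has at least $v$ zero entries.

**(A1)** The matrices $B$ and $G$ have ranks $r$ and $h$. Their nonzero singular values and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**(A2)** The triple $(\Sigma,B,G)$ is $M$-stable.

**(A3)** There are matrices $R_1,R_2$ of Frobenius norm at most $M$ such that $\|G-WR_1\|_F\le\epsilon_0$ and $\|G-R_2W\|_F\le\epsilon_0$. Here $\epsilon_0=\epsilon_0(r,h,M)$ is the constant of Lemma 5, which is also used in the estimator.

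## 7 Auxiliary lemmas

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9).

- Such a set is a finite union of semialgebraic manifolds, called strata. If it has dimension $\rho$, it is locally a $\rho$-dimensional manifold outside a semialgebraic subset of smaller dimension.
- Its image under a polynomial map is semialgebraic. If the differential has rank at most $j$ along every stratum, the image has dimension at most $j$.
- Its dimension is at most the dimension of its image plus the largest dimension of a fiber.

**Lemma 1.** *Let $\Psi=(\Psi_1,\Psi_2)$ be a polynomial map on $\mathbb R^N$, and let $\Phi=\Sigma(\Psi_1)+\Psi_2$. Let $d$ and $\rho$ be the maximal ranks of the differentials $D\Psi$ and $D\Phi$. For almost every $\xi$, all $\xi'$ with $\Phi(\xi')=\Phi(\xi)$ satisfy $\operatorname{im}D\Phi(\xi')=\operatorname{im}D\Phi(\xi)$, and this space has dimension $\rho$. Moreover, $\Psi(\Phi^{-1}\{\Phi(\xi)\})$ has dimension at most $d-\rho$.*

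*Proof.* The image $J$ of $\Phi$ has dimension $\rho$. Choose a semialgebraic $J_0\subset J$ of smaller dimension that contains $\Phi(\{\operatorname{rank}D\Phi<\rho\})$ and outside which $J$ is locally a $\rho$-dimensional manifold.

The rank of $D\Phi$ equals $\rho$ almost everywhere. Near such a point, $\Phi$ is a submersion onto a $\rho$-dimensional manifold, in which $J_0$ is null. Hence $\Phi^{-1}(J_0)$ is null.

Let $\Phi(\xi')=\Phi(\xi)\notin J_0$. Then $\operatorname{im}D\Phi(\xi')$ has dimension $\rho$ and lies in the tangent space of $J$ at $\Phi(\xi)$. It therefore equals that tangent space, which proves the first claim.

The tangent spaces of the strata of the fiber lie in $\ker D\Phi$. Since $\ker D\Psi\subset\ker D\Phi$, the restriction of $D\Psi$ to $\ker D\Phi$ has rank $\operatorname{rank}D\Psi-\rho\le d-\rho$. This gives the dimension bound. ∎

**Lemma 2.** *Let $\mathcal B'$ be semialgebraic with $\dim\mathcal B'<v$, and fix $B$ and $\beta$. For almost every $(C_1,\dots,C_m)$, no $B'\in\mathcal B'\setminus\{B\}$ satisfies $v$ of the equations $\langle C_l,B'-B\rangle=\beta_l$. The $C_l$ may be unrestricted or be products of factors.*

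*Proof.* Let each $C_l$ have $N_0$ free parameters. For $B'\ne B$, the quantity $\langle C_l,B'-B\rangle$ is a nonconstant polynomial in them, so its level sets have dimension at most $N_0-1$.

Fix a set of $v$ indices. The tuples consisting of $B'\ne B$ and parameters that solve these $v$ equations form a set of dimension at most $\dim\mathcal B'+v(N_0-1)<vN_0$. Its projection onto the parameters is null. Take the union over the finitely many index sets. ∎

**Lemma 3.** *Suppose $B_1,B_2,G_1,G_2$ have orthonormal columns, with $B_1^TG_1=0$ and $B_2^TG_2=0$. If $H\in T_B$ satisfies*

$$G_1^THB_2=0,\qquad B_1^THG_2=0,\tag{5}$$

*then $H\perp T_G$. Consequently $\dim\{\Sigma(T_B)\cap T_G\}\le2rh$ for every positive definite $\Sigma$.*

*Proof.* Write $H=B_1N_2^T+N_1B_2^T$. Then $G_1^TH=G_1^TN_1B_2^T=G_1^THB_2B_2^T=0$, and similarly $HG_2=0$. Thus $H\perp T_G$.

If also $\Sigma(H)\in T_G$, then $\langle H,\Sigma(H)\rangle=0$, so $H=0$. The $2rh$ linear conditions (5) therefore reduce $\{H\in T_B:\Sigma(H)\in T_G\}$ to zero. ∎

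**Lemma 4.** *Assume (A0), (A1) and $n\ge\max(2m,p+q)$. Let $\lambda=c_1\{(p+q)/n\}^{1/2}$. If $c_1$ is large enough in terms of $(r,h,M,\eta)$, the event*

$$\mathcal E=\Big\{\|\widehat W-W\|_{op}\le\frac\lambda2,\quad\|(\widehat\Sigma-\Sigma)(H)\|_{op}\le\frac{\lambda\|H\|_*}{2rM}\text{ for all }H\Big\}$$

*has probability at least $1-\eta/3$.*

*Proof.* By rotational invariance, $\widehat\Sigma$ and $\widehat W$ are distributed as sample second moments of $n-m\ge n/2$ independent copies of $(E,\langle E,B\rangle+\epsilon)$.

For unit vectors $x,y,x',y'$, the quantity $\langle xy^T,(\widehat\Sigma-\Sigma)(x'y'^T)\rangle$ is a centered average of products of Gaussian variables with bounded variances. By Bernstein's inequality (Vershynin, 2018, Section 2.8), its absolute value exceeds $u$ with probability at most $2\exp\{-cn\min(u,u^2)\}$.

The supremum over unit vectors is at most twice the maximum over $1/8$-nets, which contain at most $17^{2(p+q)}$ quadruples. A union bound gives the second inequality for rank-one $H$, and the singular value decomposition extends it to all $H$. The same argument with two unit vectors bounds $\widehat W-W$. ∎

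**Lemma 5.** *There are $\epsilon_0\in(0,1/2]$ and $c_0,c_2$, depending only on $(r,h,M)$, such that the following holds under (A1)–(A3). On $\mathcal E$, if $\lambda\le\tau$ and $\delta\ge2c_0\lambda$, then $(B,G)\in\widehat{\mathcal S}$ and*

$$|\{B'\in\mathcal N:\|B'-B\|_F\le x\delta\}|\le c_2x^{2rh}\quad\text{for all }x\ge1.$$

*Proof.* Below, $c$ denotes constants that depend on $(r,h,M)$ but not on $\epsilon_0$.

*Step 1: the true pair is retained.* Condition (a) holds because $\|B\|_*\le rM$. For $H\in T_B$ we have $M\|(\widehat\Sigma-\Sigma)(H)\|_{op}\le\|H\|_F/2$, so (A2) gives (b). By (A3),

$$\|(I-\widehat\Pi_1)G\|_F\le\epsilon_0+M\|(I-\widehat\Pi_1)W\|_{op}\le\epsilon_0+M(\tau+\lambda/2)\le2\epsilon_0.$$

The other half of (c) is symmetric.

*Step 2: a bounded number of small cells.* Let $(H,\Delta)$ be the difference of two members of $\widehat{\mathcal S}$. Then $\|\widehat\Sigma(H)+\Delta\|_{op}\le2\lambda$, and hence $\|\Sigma(H)+\Delta\|_{op}\le3\lambda$. Taking inner products with $H$ and with $\Delta$, which have ranks at most $2r$ and $2h$, gives

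$$\|H\|_F\le c(\|\Delta\|_F+\lambda),\qquad\|\Delta\|_F\le c(\|H\|_F+\lambda).\tag{6}$$

By Weyl's inequality, $\widehat\Pi_1$ and $\widehat\Pi_2$ have rank at most $4\|W\|_F^2/\tau^2$. The matrices $\widehat\Pi_1G'\widehat\Pi_2$ therefore lie in a ball of bounded radius and bounded dimension. By (c), each $G'$ is within $4\epsilon_0$ of its projection.

We can thus partition $\widehat{\mathcal S}$ into at most $N_1(r,h,M,\epsilon_0)$ cells within which $\|\Delta\|_F\le9\epsilon_0$. By (6), also $\|H\|_F\le c\epsilon_0$ within each cell.

*Step 3: each cell is nearly $2rh$-dimensional.* Fix a member $(B^0,G^0)$ of a cell. Let $\mathcal P$ and $\mathcal P'$ be the orthogonal projections onto $T_{B^0}$ and $T_{G^0}$, and let $\mathcal L$ be the map supplied by (b) for this pair. Let $(H,\Delta)=(B'-B'',G'-G'')$ be a difference within the cell.

Write $\Pi_{\rm col}$ and $\Pi_{\rm row}$ for the projections onto column and row spaces. Then

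$$\{I-\Pi_{\rm col}(B')\}H\{I-\Pi_{\rm row}(B'')\}=0,\qquad H-\mathcal PH=\{I-\Pi_{\rm col}(B^0)\}H\{I-\Pi_{\rm row}(B^0)\}.$$

The projections have equal ranks, so

$$\|\Pi_{\rm col}(B')-\Pi_{\rm col}(B^0)\|_{op}=\|\{I-\Pi_{\rm col}(B^0)\}(B'-B^0)B'^{+}\|_{op}\le M\|B'-B^0\|_F,$$

and likewise for rows. Hence $\|H-\mathcal PH\|_F\le c\epsilon_0\|H\|_F$. In the same way, $\|\Delta-\mathcal P'\Delta\|_F\le c\epsilon_0\|\Delta\|_F$.

The matrix $H-\mathcal PH$ has rank at most $2r$, so on $\mathcal E$,

$$\|\widehat\Sigma(\mathcal PH)+\mathcal P'\Delta\|_{op}\le2\lambda+c\epsilon_0(\|H\|_F+\|\Delta\|_F).$$

Applying (b) to $(\mathcal PH,\mathcal P'\Delta)$ and using (6) gives

$$\|H\|_F\le c(\lambda+\|\mathcal L\mathcal PH\|_2)+c\epsilon_0\|H\|_F.$$

Choose $\epsilon_0$ with $c\epsilon_0\le1/2$. Then $\|H\|_F\le c_0(\lambda+\|\mathcal L\mathcal PH\|_2)$.

*Step 4: counting.* Assign each point of $\mathcal N$ to a cell in which it occurs. By Step 3, the contraction $\mathcal L\mathcal P$ maps the points assigned to one cell to a $\delta/(2c_0)$-separated subset of $\mathbb R^{2rh}$. Comparing volumes, at most $(1+4c_0x)^{2rh}$ of them lie within $x\delta$ of $B$. Summing over the cells completes the proof. ∎

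**Lemma 6.** *For all $b,z_1,\eta>0$ there is $c<\infty$ with the following property. If $K_1,K_2$ are square matrices of any common size with Frobenius norms at most $b$, then*

$$\|(I+zK_1+z^2K_2)^{-1}\|_{op}\le c$$

*for all $z\in[0,z_1]$ outside a set of Lebesgue measure at most $\eta$.*

*Proof.* For complex $z$, put $K(z)=zK_1+z^2K_2$ and $f(z)=\det\{I+K(z)\}e^{-\operatorname{tr}K(z)}$. The singular values $s_j$ of $I+K(z)$ satisfy

$$\sum_j(s_j^2-1)=2\operatorname{Re}\operatorname{tr}K(z)+\|K(z)\|_F^2.$$

Apply $s_j^2\le e^{s_j^2-1}$ to all of them, and then to all but the smallest. This gives Carleman's inequalities

$$|f(z)|^2\le e^{\|K(z)\|_F^2},\qquad|f(z)|^2\le s_{\min}^2\,e^{1+\|K(z)\|_F^2}.\tag{7}$$

By the first inequality, the entire functions $f$ that arise in this way are uniformly bounded on compact sets. They all satisfy $f(0)=1$.

We claim that there is $a>0$ such that $\{z\in[0,z_1]:|f(z)|<a\}$ has measure at most $\eta$ for all of them. Otherwise there is a sequence $f_j$ for which $\{|f_j|<1/j\}$ has measure greater than $\eta$. By Montel's theorem, a subsequence converges locally uniformly to an entire function. The limit equals one at zero and vanishes on a subset of $[0,z_1]$ of measure at least $\eta$, which is impossible.

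The second inequality in (7) bounds $s_{\min}$ from below wherever $|f|\ge a$. ∎

## 8 Proof of theorems

### Proof of Theorem 1

(i) Let $\xi=(B_1,B_2,G_1,G_2)$ and $\Psi(\xi)=(B_1B_2^T,G_1G_2^T)$. Then

$$\operatorname{im}D\Phi(\xi)=\Sigma\{T(B_1,B_2)\}+T(G_1,G_2),\qquad d=r(p+q-r)+h(p+q-h).$$

Since $r+h\le\min(p,q)$, there is a point $\xi$ as in Lemma 3. At that point $\operatorname{rank}D\Phi\ge d-2rh$, so $\rho\ge d-2rh$. The set $\mathcal B$ is the first-coordinate projection of $\Psi(\Phi^{-1}\{W\})$. Lemma 1 gives $\dim\mathcal B\le2rh$.

(ii) The equation $\langle C_l,B'\rangle=\Gamma_l$ is the same as $\langle C_l,B'-B\rangle=\beta_l$. The set $\mathcal B$ does not depend on the $C_l$, so Lemma 2 applies.

(iii) For almost every $\xi$, the matrices $D_k=(\Sigma_kB_k,G_k)$, $k=1,2$, have full column rank, and $W=D_1D_2^T$. For an idempotent matrix $\Pi$ of size $r+h$ and rank $r$, put

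$$B_\Pi=\Sigma_1^{-1}D_1\Pi D_2^T\Sigma_2^{-1}.$$

Then $W-\Sigma(B_\Pi)=D_1(I-\Pi)D_2^T$ has rank $h$, so $B_\Pi\in\mathcal B$. These idempotents form a manifold of dimension $2rh$, and $\Pi\mapsto B_\Pi$ is linear and injective. Hence $\dim\mathcal B=2rh$.

The true effect corresponds to $\Pi_0=\operatorname{diag}(I_r,0)$. Let $\Pi_1$ be a different diagonal idempotent of rank $r$. Tangent vectors $\dot\Pi$ at $\Pi_1$ satisfy $\Pi_1\dot\Pi\Pi_1=0$, whereas $\Pi_1(\Pi_1-\Pi_0)\Pi_1\ne0$. Thus $B_{\Pi_1}-B$ is not tangent to the manifold $\{B_\Pi\}$ at $B_{\Pi_1}$.

For $v\le2rh$ valid indices, we can therefore choose $C_l$ that are orthogonal to $B_{\Pi_1}-B$ and linearly independent as functionals on this tangent space. By the implicit function theorem, for all nearby $C_l$ the equations $\langle C_l,B_\Pi-B\rangle=0$ have a solution near $\Pi_1$. The corresponding $B_\Pi$ is compatible and differs from $B$. ∎

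### Proof of Theorem 2

(i) Orthogonal changes of basis preserve ranks, so we may assume $\Sigma(H)=F*H$. Choose $r+h$ disjoint pairs of rows and $r+h$ disjoint pairs of columns. At least two columns remain unused. Define $\xi_0$ by taking the columns of $(B_1,G_1)$ to be the indicators of the row pairs, and those of $(B_2,G_2)$ to be the indicators of the column pairs.

Write $\mathcal V(\xi)=\operatorname{im}D\Phi(\xi)$. We verify three properties at $\xi_0$:

$$\Sigma(T_B)\cap T_G=\{0\},\tag{8}$$

$$\{x:xy^T\in\mathcal V\text{ for all }y\}=\operatorname{col}(G_1),\tag{9}$$

$$\{x:\Sigma(xy^T)\in\mathcal V\text{ for all }y\}=\operatorname{col}(B_1).\tag{10}$$

A matrix in the intersection (8) is supported on the $2\times2$ blocks that pair $B_1$ with $G_2$, or $G_1$ with $B_2$. On a block of the first kind, its entries have both the forms $F_{jk}y_k$ and $x_j$. Hence $F_{jk}y_k=F_{jk'}y_{k'}$ for both rows $j$. The nonvanishing minor forces $y_k=y_{k'}=0$. Blocks of the second kind are symmetric, which proves (8).

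For an unused column $k$, the $k$-th column of any element of $\mathcal V$ lies in $F_{\cdot k}*\operatorname{col}(B_1)+\operatorname{col}(G_1)$. Let $x$ belong to the left side of (9). Then $x$ vanishes on unused rows and is constant on each pair of $G_1$. On each pair of $B_1$ it is proportional to $F_{\cdot k}$ for two different unused columns $k$, so it vanishes there. This proves (9), the reverse inclusion being immediate. Exchanging the roles of $B_1$ and $G_1$ proves (10), because the entrywise reciprocal of $F$ also has no vanishing $2\times2$ minor.

By (8), $\rho=d$, so (8) holds for almost every $\xi$. Next consider the linear map

$$(x,w_1,\dots,w_q)\mapsto\big(xe_k^T-D\Phi(\xi)w_k\big)_{k\le q}.$$

Its rank is $q\operatorname{rank}D\Phi(\xi)+p$ minus the dimension of the left side of (9). Its entries are polynomial in $\xi$, so almost everywhere its rank is at least its rank at $\xi_0$. Hence (9) holds almost everywhere. The same argument applies to (10).

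Now take $\xi$ satisfying (8)–(10) and the conclusion of Lemma 1, and let $\Phi(\xi')=\Phi(\xi)$. Then $\mathcal V(\xi')=\mathcal V(\xi)$. By (9) and (10), $\operatorname{col}(G_1')\subset\operatorname{col}(G_1)$ and $\operatorname{col}(B_1')\subset\operatorname{col}(B_1)$. Thus $B'-B\in T_B$ and $\Sigma(B'-B)=G-G'\in T_G$. By (8), $B'=B$.

(ii) Let $\Psi$ map the factors of $r+h$ rank-one arrays to the sum of the first $r$ and the sum of the last $h$. Each term contributes at most $\sum_kp_k-K+1$ to the rank of $D\Psi$.

Take every factor of the $j$-th term to be $e_j$. The tangent space of that term is spanned by the coordinate arrays whose index differs from $(j,\dots,j)$ in at most one position. For $K\ge3$, these index sets are disjoint for different $j$. Hence $D\Psi$ has maximal rank at this point, and the tangent spaces of the two sums are orthogonal.

Positive definiteness then gives $\Sigma(T_B)\cap T_G=\{0\}$, so $\rho=d$. By Lemma 1, $\mathcal B$ has dimension zero and is therefore finite. Lemma 2 completes the proof. ∎

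### Proof of Proposition 1

For almost every choice of factors, $G$ has rank $h$ and every $\Lambda_j$ lies in $T_G$. Then $\Sigma(H)\in T_G$ if and only if $\Sigma_0(H)\in T_G$. The proof of Theorem 1(i) shows that $\dim\{\Sigma_0(T_B)\cap T_G\}\le2rh$ almost everywhere. So $B$ is nondegenerate.

The nondegenerate pairs $(B',G')$ form a semialgebraic set. A tangent vector $(H,\Delta)$ to any of its strata lies in $T_{B'}\times T_{G'}$ and satisfies $\Sigma(H)+\Delta=0$. Each stratum therefore has dimension at most $2rh$, and Lemma 2 applies. ∎

### Proof of Theorem 3

(i) Choose $c_1$ by Lemma 4 and $c_0$ by Lemma 5. Take $L$ large enough that $n\ge L(p+q)$ implies $n\ge\max(2m,p+q)$ and $\lambda\le\tau$. For $H=B'-B$,

$$\widehat\Gamma_l-\langle\widehat C_l,B'\rangle=\beta_l-\langle C_l,H\rangle+\zeta_l(H),\tag{11}$$

where $\zeta(H)=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T(\epsilon_i-\langle E_i,H\rangle)_{i\le n}$.

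The pair $(\widehat\Sigma,\widehat W)$ depends only on the projection of the errors onto the orthogonal complement of the columns of $\mathbf X$. By Gaussianity, this pair, the process $\zeta$ and the loadings are mutually independent. Condition on a value of $(\widehat\Sigma,\widehat W)$ in $\mathcal E$, so that $\mathcal N$ is fixed.

By Lemma 5 and maximality, some $B^*\in\mathcal N$ satisfies $\|B^*-B\|_F\le\delta$. Also $\|B^*-B\|_F\le2\sqrt rM$, so $\zeta_l(B^*-B)$ has variance at most $c/n$. For valid $l$, expression (11) at $B^*$ is therefore centered Gaussian with variance at most $\omega^2\delta^2+c/n\le(1+c)\omega^2\delta^2$. For a large constant $u$, we get $Q(B^*)\le u\omega\delta$ with probability at least $1-\eta/3$.

Now fix $B'\in\mathcal N$ with $H\ne0$, and condition on $\zeta$ as well. The $m$ quantities (11) are independent Gaussians with standard deviation $\omega\|H\|_F$. Whatever their means,

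$$P\{Q(B')\le u\omega\delta\}\le\binom mv\left(\frac{u\delta}{\|H\|_F}\right)^v.$$

For $x\ge1$, sum this over the shells $2^jx\delta<\|H\|_F\le2^{j+1}x\delta$, $j\ge0$. By Lemma 5, the total is at most

$$\binom mv\sum_{j\ge0}c_2(2^{j+1}x)^{2rh}\left(\frac u{2^jx}\right)^v\le\frac{c\,u^v}x,$$

where we used $v\ge2rh+1$. Choose $x$ so that this is at most $\eta/3$.

With overall probability at least $1-\eta$, every point of $\mathcal N$ farther than $x\delta$ from $B$ has a larger value of $Q$ than $B^*$. Hence $\|\widehat B-B\|_F\le x\delta$, which is the claim.

(ii) Take $\Sigma=I$, $\beta=0$, factors as in Lemma 3, and $\epsilon=\langle E,G\rangle+\epsilon'$ with an independent $\epsilon'\sim N(0,1)$. Assumption (A1) holds. Assumption (A3) holds with zero error for $R_1=G_2G_2^T$ and $R_2=G_1G_1^T$.

For (A2), let $\mathcal L(H)=(G_1^THB_2,B_1^THG_2)$. Split $H\in T_B$ as $H_0+H_1$, where

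$$H_1=G_1G_1^THB_2B_2^T+B_1B_1^THG_2G_2^T\in T_B\cap T_G.$$

Then $\|H_1\|_F=\|\mathcal L(H)\|_2$, and $H_0\perp T_G$ by Lemma 3. For $\Delta\in T_G$,

$$\|H_0\|_F^2=\langle H_0,H+\Delta\rangle\le\sqrt{2r}\,\|H_0\|_F\|H+\Delta\|_{op}.$$

This gives (A2), since $M\ge r+h\ge\sqrt{2r}$.

Within this family, the law of the loadings and images is fixed. Given these, $Y_i$ is normal with mean $\sum_lX_{il}\langle C_l,B\rangle+\langle E_i,W\rangle$ and variance one. For two members, the Kullback–Leibler divergence between the joint laws of loadings and data is therefore at most

$$\frac n2\left(mM\omega^2\|B-B'\|_F^2+\|W-W'\|_F^2\right).\tag{12}$$

*First term.* Suppose $q\ge p$, the other case being symmetric. Replace the first column $y$ of $B_2$ by $(1-a^2)^{1/2}y+a\theta$. Here $\theta$ ranges over a $1/2$-separated set of unit vectors orthogonal to $B_2$ and $G_2$. That complement has dimension at least $q/2$, so the set can have at least $\max(2,2^{q/2-1})$ points.

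The resulting effects are $a/2$-separated, and (12) is at most $cna^2$. Take $a^2$ to be a small multiple of $\min(1,q/n)$. Fano's method, or the two-point method if there are only two points, gives error at least $a/4$ with probability bounded below (Tsybakov, 2009, Theorems 2.2 and 2.5).

*Second term.* Rotate the first columns of $B_1$ and $G_1$ by an angle $a$ within their plane. Rotate the first columns of $B_2$ and $G_2$ by the same angle. This leaves $W$ unchanged and gives $\|B-B'\|_F=\sqrt2\sin a$. Take $a$ to be a small multiple of $\min\{1,(\omega^2n)^{-1/2}\}$ and apply the two-point method with (12). The larger of the two lower bounds gives the result. ∎

### Proof of Theorem 4

Constants $c$ below depend only on $(r,h,M,\alpha,\eta)$. Let $V_1,V_2$ be orthonormal bases of the column and row spaces of $B$, and write $\Lambda_k=A_k+tP_k$. We first treat case (i).

*Step 1: Assumption (A1).* Since $\Lambda_k^T\Lambda_k=A_k^TA_k+t^2I$, the matrix $\Lambda$ has rank $h$. Its nonzero singular values lie in $[\alpha^2,(M+2)^2]$.

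*Step 2: bounds for the random frames.* For $p,q\ge2h$, we have $\mathbb E(P_1P_1^T)\preceq(2h/p)I$ and $\mathbb E(P_2P_2^T)\preceq(2h/q)I$. Let $\mathcal Q$ and $\mathcal P_B$ be the orthogonal projections onto $T(P_1,P_2)$ and $T_B$. For a fixed matrix $N$,

$$\mathbb E\|\mathcal QN\|_F^2\le\mathbb E\|P_1^TN\|_F^2+\mathbb E\|NP_2\|_F^2\le2h(p^{-1}+q^{-1})\|N\|_F^2.$$

Summing over the image under $\Sigma_0$ of an orthonormal basis of $T_B$ bounds a Hilbert–Schmidt norm:

$$\mathbb E\|\mathcal Q\Sigma_0\mathcal P_B\|_{HS}^2\le2rhM^2(p+q)(p^{-1}+q^{-1})\le c.$$

By Markov's inequality, with probability at least $1-\eta/2$ both of the following hold:

$$\|\mathcal P_B\Sigma_0\mathcal Q\|_{HS}\le c,\tag{13}$$

$$\|P_1^TV_1\|_F+\|P_2^TV_2\|_F+\|P_1^T\Sigma_0(B)\|_F+\|\Sigma_0(B)P_2\|_F\le c\,p_0^{-1/2}.\tag{14}$$

Fix such frames. Only $t$ remains random.

*Step 3: test matrices orthogonal to $T_\Lambda$.* Define

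$$\mathcal J_z(H)=(I-P_1P_1^T-zP_1A_1^T)\,H\,(I-P_2P_2^T-zA_2P_2^T).$$

At $z=1/t$, direct multiplication gives $\Lambda_1^T\mathcal J_z(H)=0$ and $\mathcal J_z(H)\Lambda_2=0$. Thus $\mathcal J_{1/t}(H)\perp T_\Lambda$ for every $H$.

Let

$$\mathcal H=\{H\in T_B:P_1^THV_2=0,\ V_1^THP_2=0\}.$$

This space has codimension at most $2rh$ in $T_B$ and does not depend on $t$. With $\mathcal P_{\mathcal H}$ its orthogonal projection, define operators on $\mathcal H$ by

$$S(z)=\mathcal P_{\mathcal H}\Sigma_0\mathcal J_z=S_0+zS_1+z^2S_2.$$

*Step 4: invertibility of $S(1/t)$.* Every $H\in T_B$ satisfies $H=HV_2V_2^T+V_1V_1^TH(I-V_2V_2^T)$. For $H\in\mathcal H$, this gives $\|P_1^TH\|_F\le\|P_1^TV_1\|_F\|H\|_F$. Symmetrically, $\|HP_2\|_F\le\|P_2^TV_2\|_F\|H\|_F$.

By (14), for large $p_0$ we have $\|H-\mathcal J_0(H)\|_F\le\|H\|_F/(2M^2)$. Positive definiteness now yields

$$\langle S_0H,H\rangle=\langle\mathcal J_0(H),\Sigma_0(H)\rangle\ge\|H\|_F^2/(2M),$$

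so $\|S_0^{-1}\|\le2M$.

The coefficients of $z$ and $z^2$ in $\mathcal J_z$ map into $T(P_1,P_2)$ and have norms at most $2M$ and $M^2$. By (13), the operators $K_j=S_0^{-1}S_j$, $j=1,2$, have Hilbert–Schmidt norms at most $c$.

The variable $1/t$ lies in $[0,1/\alpha]$ and has density at most $4$. Apply Lemma 6 to $S(z)=S_0(I+zK_1+z^2K_2)$, with exceptional measure $\eta/8$. It gives $\|S(1/t)^{-1}\|\le c$ with probability at least $1-\eta/2$.

*Step 5: Assumption (A2).* For $H\in\mathcal H$, put $N=\mathcal J_{1/t}\{S(1/t)^{-1}H\}$. Then $N\perp T_\Lambda$, $\operatorname{rank}(N)\le2r$ and $\|N\|_F\le c\|H\|_F$. For every $\Delta\in T_\Lambda$,

$$\|H\|_F^2=\langle N,\Sigma_0(H)+\Delta\rangle\le c\|H\|_F\|\Sigma_0(H)+\Delta\|_{op}.$$

Let $\mathcal L$ be the orthogonal projection onto $T_B\cap\mathcal H^\perp$, embedded isometrically in $\mathbb R^{2rh}$. For general $H\in T_B$, apply the last display to $\mathcal P_{\mathcal H}H$. This gives

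$$\|H\|_F\le c\|\Sigma_0(H)+\Delta\|_{op}+(cM+1)\|\mathcal L(H)\|_2,$$

which is (4) for a constant $M'$ that does not depend on $p$ or $q$.

*Step 6: Assumption (A3).* Take $R_1=P_2\Lambda_2^T/t$ and $R_2=\Lambda_1P_1^T/t$. Their Frobenius norms are at most $c$, and $\Lambda R_1=R_2\Lambda=\Lambda$. Hence

$$G-WR_1=-\Sigma_0(B)R_1,\qquad G-R_2W=-R_2\Sigma_0(B).$$

By (14), both have Frobenius norm at most $c\,p_0^{-1/2}$.

*Step 7: case (ii).* The spectra remain bounded above and below. Since $T_G=T_\Lambda$ contains $\Lambda$, the additional term $\langle\Lambda,H\rangle\Lambda$ can be absorbed into $\Delta$, so Step 5 gives (A2). With $\gamma'=\gamma+\langle\Lambda,B\rangle$, we have $W=\Sigma_0(B)+\gamma'\Lambda$. Multiplying $R_1$ and $R_2$ by $\gamma/\gamma'$, whose absolute value is at most $M^2$, gives the bounds of Step 6.

Finally, choose $M'$ to dominate the constants in both cases. Then increase $p_0$ until $c\,p_0^{-1/2}\le\epsilon_0(r,h,M')$. ∎
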